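# Gaussian cubature and matrix data clustering: a statistical query lower bound and an algorithm with the same exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample size needed to cluster $r\times p$ matrices drawn from at most $k$ matrix normal components with unknown, cluster-specific covariances. We let $r$ grow while $k$, $p$ and a lower bound on the weights stay fixed. The covariances obey the eigenvalue constraints of Gao, Shen and Ombao, and the means are separated in Mahalanobis distance by a sufficiently large power of $\log r$. Let $\tau$ be the highest degree of a cubature formula for $N(0,I_p)$ with at most $k$ nodes and the same lower bound on the weights. Up to logarithmic factors, efficient statistical query algorithms need sample size $r^{(\tau+1)/2}$ to beat a constant guess, even for means of rank at most one. A polynomial-time spectral algorithm clusters almost perfectly with the same exponent, while exhaustive search succeeds with exponent one. The exponent $(\tau+1)/2$ equals $1$ for $k\le p$, $3/2$ for $p<k<2p$, and $2$ for $2p\le k<(p+1)(p+2)/2$.

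## 1. Introduction

Multichannel recordings often arrive as tall matrices. In the odor memory experiment analyzed by Gao, Shen and Ombao (2018), one trial has 2000 time points on 12 electrodes. Those authors cluster the trials with a mixture of matrix normal distributions (Viroli, 2011), penalize the means, and fit the model by an EM algorithm. They prove consistency when the row and column covariances are constrained in the manner of Hathaway (1985). Their theorems keep the dimensions fixed and concern maximizers of the likelihood. We ask how far such guarantees can be extended when the number $r$ of rows grows and the estimator has to be computed efficiently.

The answer comes from numerical integration. Fix the number $p$ of columns, a bound $k$ on the number of clusters, a lower bound $w$ on their weights, and the covariance constraints. Suppose that the means are separated by a sufficiently large power of $\log r$. Let $\tau$ be the highest degree up to which a distribution on at most $k$ points, with weights at least $w$, can match the moments of $N(0,I_p)$. Put $\kappa=(\tau+1)/2$. Up to logarithmic factors, we prove the following.

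- Below sample size $r^\kappa$, no statistical query algorithm with polynomially many queries beats a constant guess on an explicit family of mixtures. Low-degree polynomials cannot detect that this family has clusters (Theorem 1).
- With $r^\kappa$ observations, a polynomial-time algorithm finds the number of clusters and an almost error-free clustering rule for every mixture in the class. Exhaustive search needs only $r$ observations (Theorem 2).

The lower bound adapts the "parallel pancakes" of Diakonikolas, Kane and Stewart (2017), of which Diakonikolas et al. (2023) give a multidimensional version. Most of the work lies in showing that cubature is the only obstruction. There are three obstacles. (i) The covariances may differ between clusters in every direction, so the data need not be Gaussian outside a small subspace. (ii) When $\kappa=3/2$, the sample is too small to estimate even the total covariance in Frobenius norm. (iii) The first informative moment yields only a subspace correlated with a separating direction, and this correlation must be amplified at no cost in the exponent.

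For vectorized data, Bakshi et al. (2022) use $r^{O(k)}$ observations. With a common covariance, Anderson et al. (2024) use $r^{O(\log(1/w))}$, and Diakonikolas et al. (2025) give a corresponding statistical query bound. These exponents are specified up to a constant factor and do not improve with $p$. Davis, Díaz and Wang (2021) attain exponent $2$ for two symmetric components with a common covariance. Lyu and Xia (2022) study computational limits for low-rank matrix mixtures with isotropic noise. Sharp exponents are known for non-Gaussian component analysis (Dudeja and Hsu, 2024) and multi-index models (Damian, Lee and Bruna, 2025), where the data are standard Gaussian outside a subspace of fixed dimension. We know of no published result that determines the exponent for matrix normal mixtures with unknown covariances.

Section 2 gives the model and some standard tools. Section 3 describes the algorithm, and Section 4 proves the two theorems. Section 5 evaluates the exponent.

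## 2. Background on Matrix Normal Mixtures and Cubature

We write $Y\sim MN_{r,p}(M,U,V)$ when $\operatorname{vec}Y\sim N(\operatorname{vec}M,V\otimes U)$. Fix $k\ge2$, $p\ge1$, $0<w\le1/k$ and $d_1,d_2\in(0,1]$. Let $\Psi_r(\Delta)$ be the class of mixtures $\sum_{j=1}^{k'}\pi_jMN_{r,p}(M_j,U_j,V_j)$ with $1\le k'\le k$, positive definite $U_j,V_j$, weights $\pi_j\ge w$, and
$$
U_h\succeq d_1U_j,\qquad V_h\succeq d_2V_j,\qquad \|U_j^{-1/2}(M_h-M_j)V_j^{-1/2}\|_F\ge\Delta\qquad(h\ne j).\tag{1}
$$
The first two conditions are the constraints of Gao et al. (2018). They imply $\Sigma_h\succeq d_1d_2\Sigma_j$, where $\Sigma_j=V_j\otimes U_j$. The class is closed under invertible row and column transformations, and under deleting components and renormalizing.

Let $z$ be the label of a new observation $Y$. The error of a rule $h:\mathbb R^{r\times p}\to\{1,\dots,k\}$ is $\operatorname{err}(h)=\min_\sigma P\{h(Y)\neq\sigma(z)\}$, where $\sigma$ ranges over permutations.

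<u>On Cubature Formulas</u>

A *formula of degree $t$* is a finitely supported probability measure on $\mathbb R^p$ with the same moments as $N(0,I_p)$ up to degree $t$. Its support points are called nodes. Let $\tau$ be the highest degree of a formula with at most $k$ nodes and all weights at least $w$, and put
$$\kappa=(\tau+1)/2 .$$
A formula of degree $2l$ has at least $\binom{p+l}{l}$ nodes. Otherwise a nonzero polynomial of degree at most $l$ would vanish at every node, and its square would integrate to zero. Hence $\tau$ is finite. Two opposite points have degree at least 1, and a suitably scaled regular simplex has degree at least 2. Therefore $\tau\ge1$, with equality exactly when $k\le p$.

<u>On Restricted Algorithms</u>

A statistical query algorithm accesses the distribution through the oracle $\mathrm{VSTAT}(n)$ (Feldman et al., 2017). For a query $\phi$ with values in $[0,1]$ and mean $\mu$, the oracle may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. This is the accuracy of an average of $n$ observations.

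For a testing problem with likelihood ratio $\Lambda$, let $\Lambda^{\le D}$ be its projection, in $L^2$ of the null distribution, onto polynomials of degree at most $D$. If $\|\Lambda^{\le D}\|=1+o(1)$, the alternative shifts the mean of every such polynomial by $o(1)$ null standard deviations (Kunisky, Wein and Bandeira, 2019).

<u>On Notation and Standard Facts</u>

Put $d=rp$ and $L=\log r$. Constants $c,C>0$ depend only on $k,p,w,d_1,d_2$, and $r$ is always large. "With high probability" means with probability $1-o(1)$, uniformly over the class. We write $\mathbb E_j$, $\operatorname{Var}_j$ and $\operatorname{sd}_j$ for component $j$, and $\widehat{\mathbb E}$ for an average of $n$ observations. For matrices, $\|\cdot\|$ is the operator norm.

In the first three facts, $f$ is a nonconstant polynomial of degree at most $s$ in a nondegenerate Gaussian vector with covariance $\Sigma$.

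**(F1)** $\|f\|_t\le(t-1)^{s/2}\|f\|_2$ for $t\ge2$ (Janson, 1997). For $s=2$, this gives $P(|f-\mathbb Ef|>t\operatorname{sd}f)\le Ce^{-ct}$.

**(F2)** The probability that $f$ lies in a given interval of length $\varepsilon\operatorname{sd}f$ is at most $Cs\varepsilon^{1/s}$ (Carbery and Wright, 2001).

**(F3)** $\operatorname{Var}f\le\mathbb E\|\Sigma^{1/2}\nabla f\|^2\le s\operatorname{Var}f$. This follows by expanding $f$ in Hermite polynomials.

**(F4)** A mixture in $\Psi_r(\Delta)$, standardized to mean zero and identity covariance, is $C$-subgaussian because its weights are at least $w$. For $n\ge d$, its sample mean and sample covariance therefore have errors of norm at most $C\sqrt{d/n}$ with high probability (Vershynin, 2018).

**(F5)** For independent centered $m_1\times m_2$ matrices $Z_i$ (Tropp, 2016),
$$
\mathbb E\Big\|\sum Z_i\Big\|^2\le C\log^2(m_1+m_2)\Big\{\Big\|\sum\mathbb EZ_iZ_i^T\Big\|+\Big\|\sum\mathbb EZ_i^TZ_i\Big\|+\mathbb E\max_i\|Z_i\|^2\Big\}.
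$$

The symmetric Hermite tensors $H_s(x)$ are defined by
$$e^{y\cdot x-\|y\|^2/2}=\sum_{s\ge0}\langle H_s(x),y^{\otimes s}\rangle/s!.$$

## 3. Spectral Mixture Matrix Normal Clustering

The algorithm lists candidate polynomials of degree at most two, splits the data along one of them, and recurses. It uses the integer $q$ of Lemma 3 below and the parameters
$$
\eta=L^{-a_1},\qquad J=\lceil L/\eta^2\rceil,\qquad b=\lceil L^{a_2}\rceil,\qquad n=\lceil r^\kappa L^{a_3}\rceil .
$$
The constants $a_1,a_2,a_3$ are chosen large, in that order. Every step and every repetition uses fresh observations, in batches of size $n$.

**I. (Column scaling)** Take the first rows $y_1,\dots,y_{kp+1}$ of $kp+1$ observations. For each choice $i_0<\dots<i_p$, form the $p\times p$ matrix with rows $y_{i_l}-y_{i_0}$, $1\le l\le p$. Let $\Gamma$ be the one with least absolute determinant. Replace every later observation $Y$ by $Y\Gamma^{-1}$.

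**II. (Second moments)** Let $\widehat S$ be the sample covariance of $\operatorname{vec}Y$, and let $\widehat R$ be the sum of its $p$ diagonal $r\times r$ blocks. Find the $r\times p$ matrix $\widehat B$ that minimizes
$$(\operatorname{vec}B)^T\widehat S\operatorname{vec}B\big/\operatorname{tr}(B^T\widehat RB).$$
List the $p^2$ entries of $\widehat B^TY$ as candidates. If $\tau=1$, the list is complete. Otherwise continue with $X=\widehat S^{-1/2}(\operatorname{vec}Y-\widehat{\mathbb E}\operatorname{vec}Y)$.

**III. (Covariance differences)** For a subspace $W\subseteq\mathbb R^d$ with orthogonal projection $P_W$, regard $Z=(XX^T-I)P_W$ as a $d\times\dim W$ matrix. Define $g_W=\langle Z,B\rangle$, where $B$ maximizes $\widehat{\mathbb E}\langle Z,B\rangle^2$ subject to $\|B\|_F=1$. List $g_{\mathbb R^d}$.

**IV. (Higher moments)** For each $s=3,\dots,\tau+1$, unfold $H_s(X)$ into a $d\times d^{s-1}$ matrix. Let $\widehat T_1,\widehat T_2$ be its averages over two batches, and let $G_s$ be the symmetric part of $\widehat T_1\widehat T_2^T$. Let $W$ be spanned by the eigenvectors for the $b$ largest eigenvalues of each $G_s$.

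**V. (Enlarging the subspace)** Repeat the following $J$ times. Stack the tensors $P_W^{\otimes i}H_i(X)$, $0\le i\le q$, into a vector $\varphi_W(X)$, and compute
$$\widehat F=\widehat{\mathbb E}\{(I-P_W)X\,\varphi_W(X)^T\}.$$
Add to $W$ the $b$ leading left singular vectors of $\widehat F$, omitting those with singular value zero. After the last repetition, list $g_W$.

**VI. (Extracting a direction)** Among nonzero polynomials $f$ of degree at most $k$ in $P_WX$, maximize $\widehat{\mathbb E}\|\nabla f\|^2/\widehat{\mathbb E}f^2$. List $v\cdot X$ for each $v$ in an orthonormal eigenbasis of $\widehat{\mathbb E}\nabla f\nabla f^T$ on $W$.

<u>On Splitting and the Number of Clusters</u>

Evaluate each candidate $g$ on a fresh batch, and let $\omega$ be the difference between the largest and smallest values. Accept $g$ if $\omega>0$ and the values can be covered by $k$ intervals of length $\omega/L^4$.

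If some candidate is accepted, cut at the midpoint of the largest gap between its consecutive values, and repeat the whole procedure on each side with fresh observations. Otherwise declare a single cluster. Stop after at most $k-1$ cuts. The output is the resulting decision tree.

Steps II–VI are ordinary or generalized eigenvalue problems of polynomial size. The running time, counted in arithmetic operations and eigendecompositions, is thus polynomial in $r$.

**Remark 1.** Several ingredients have precedents. Step I is a crude minimum volume estimator (Rousseeuw, 1985). Removing large Frobenius differences between covariances first follows Bakshi et al. (2022). Unfolding Hermite tensors without diagonal terms and growing a subspace are ideas used by Damian et al. (2025). Gradients of vanishing polynomials appear in Vidal, Ma and Sastry (2005).

## 4. Theory

### 4.1 The Lower Bound

**Theorem 1.** *Let $1\le\Delta\le r^{O(1)}$. There are mixtures $P_u\in\Psi_r(\Delta)$, indexed by unit vectors $u\in\mathbb R^r$, with the following properties. Each has at least two components, means of rank at most one, common covariances, and weights that do not depend on $u$ or $r$.*

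*(a) Let $L^2\le\ell\le\sqrt r$ and $n\le c(r/\ell)^\kappa$. For every randomized algorithm making at most $e^{\ell/2}$ queries to $\mathrm{VSTAT}(n)$, there are a vector $u$ and a valid oracle for $P_u$ such that, with probability $1-o(1)$, the output satisfies*
$$\operatorname{err}(h)\ge1-\max_j\pi_j-o(1).$$

*(b) Consider testing $n$ observations from $P_0=MN_{r,p}(0,I,I)$ against $n$ observations from $P_u$, with $u$ uniformly distributed. For $D\le r/4$,*
$$\|\Lambda^{\le D}\|^2\le\exp\{Cn(D/r)^\kappa\}.$$

*Proof.* Take a formula of degree $\tau$ with at most $k$ distinct nodes $x_j$ and weights $\pi_j\ge w$. It has at least two nodes if $\tau\ge2$. If $\tau=1$, we choose two opposite points. Define $P_u$ by
$$
M_j=\sqrt{1-\delta}\,ux_j^T,\qquad U_j=I_r-(1-\delta)uu^T,\qquad V_j=I_p .
$$
The separations are $\sqrt{(1-\delta)/\delta}\,\|x_h-x_j\|$, so (1) holds with $\delta=c\Delta^{-2}$.

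Let $\Lambda_u=dP_u/dP_0$. It depends only on $Y^Tu$, which has law $N(\sqrt{1-\delta}\,x_j,\delta I_p)$ in component $j$. In the orthonormal Hermite basis $(h_\gamma)$ on $\mathbb R^p$, its coefficients are
$$\beta_\gamma=(1-\delta)^{|\gamma|/2}\sum_j\pi_jh_\gamma(x_j).$$
These vanish for $1\le|\gamma|\le\tau$. Under $P_0$, the vectors $Y^Tu$ and $Y^Tu'$ are standard Gaussian with cross-covariance $(u\cdot u')I_p$. Hence
$$
\mathbb E_0(\Lambda_u-1)(\Lambda_{u'}-1)=\psi(u\cdot u'),\qquad \psi(\rho)=\sum_{|\gamma|>\tau}\beta_\gamma^2\rho^{|\gamma|}.
$$
Mehler's formula states that $\sum_\gamma t^{|\gamma|}h_\gamma(x)^2=(1-t^2)^{-p/2}e^{t\|x\|^2/(1+t)}$ for $0\le t<1$. With Jensen's inequality it gives $\psi(1/2)\le C$, and
$$
\psi(1)\le C\delta^{-p/2},\qquad|\psi(\rho)|\le C|\rho|^{\tau+1}\quad(|\rho|\le1/2).\tag{2}
$$
For a single component of $P_u$, the same bounds hold with $\tau$ replaced by $0$.

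(a) Independent uniform unit vectors satisfy $P(|u\cdot u'|>t)\le2e^{-rt^2/2}$. So there is a set $\mathcal U$ of $\lceil e^\ell\rceil$ unit vectors with $|u\cdot u'|\le\rho_0=3\sqrt{\ell/r}$ for distinct $u,u'\in\mathcal U$.

Fix the algorithm's random choices, and answer each query $\phi$ by $\mu_0=\mathbb E_0\phi$. Let $\mathcal A\subseteq\mathcal U$ be the set of $u$ for which this answer is invalid. For $u\in\mathcal A$, write $\mu_u=\mathbb E_u\phi$ and $\varepsilon_u=|\mu_u-\mu_0|$. Then
$$0<\operatorname{Var}_0\phi\le\mu_0(1-\mu_0)\le\mu_u(1-\mu_u)+\varepsilon_u\le2n\varepsilon_u^2 .$$
For suitable signs, $\sum_{\mathcal A}\varepsilon_u=\mathbb E_0\{(\phi-\mu_0)\sum_{\mathcal A}\pm(\Lambda_u-1)\}$. Cauchy–Schwarz and (2) now give
$$|\mathcal A|^2/(2n)\le|\mathcal A|\psi(1)+C|\mathcal A|^2\rho_0^{\tau+1}.$$
The assumption on $n$ ensures $C\rho_0^{\tau+1}\le1/(4n)$. Thus $|\mathcal A|\le4n\psi(1)=r^{O(1)}$.

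Let $h$ be the output of this run. For given $i,j$, let $\mathcal A'$ be the set of $u\in\mathcal U$ with
$$|P_u(h=i\mid z=j)-P_0(h=i)|>\rho_0^{1/4}.$$
The same argument, applied to component $j$, gives $|\mathcal A'|^2\rho_0^{1/2}\le C|\mathcal A'|\delta^{-p/2}+C|\mathcal A'|^2\rho_0$. So $|\mathcal A'|\le r^{O(1)}$ as well.

Outside a fraction $e^{-\ell/2}r^{O(1)}=o(1)$ of $\mathcal U$, all answers are therefore valid, and every permutation $\sigma$ satisfies
$$P_u\{h=\sigma(z)\}\le\sum_j\pi_jP_0\{h=\sigma(j)\}+\rho_0^{1/4}\le\max_j\pi_j+o(1).$$
Use the oracle that returns $\mu_0$ when this is valid and $\mu_u$ otherwise. Averaging over the algorithm's random choices proves (a).

(b) Write $\{1+\psi(\rho)\}^n=\sum_mc_m\rho^m$, where $c_m\ge0$. The Hermite components of degree $m$ of $\Lambda_u^{\otimes n}$ and $\Lambda_{u'}^{\otimes n}$ have inner product $c_m(u\cdot u')^m$. Since $\mathbb E(u\cdot u')^m\le(m/r)^{m/2}$,
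$$\|\Lambda^{\le D}\|^2=\sum_{m\le D}c_m\mathbb E(u\cdot u')^m\le\{1+\psi(\sqrt{D/r})\}^n .$$
The result follows from (2). ∎

**Remark 2.** The algorithm in part (a) may know everything about $P_u$ except $u$. Prior knowledge of low rank, which motivates the nuclear norm penalty of Gao et al. (2018), therefore does not lower the exponent.

### 4.2 Attaining the Exponent

We write $x\lesssim y$ if $x\le L^Cy$ for all large $r$, with $C$ independent of $a_1,a_2,a_3$. For a polynomial $g$ of degree at most two, put
$$\operatorname{spread}(g)=\max_{h,j}|\mathbb E_hg-\mathbb E_jg|,\qquad\sigma(g)=\max_j\operatorname{sd}_jg .$$
Call $g$ *good* if $\operatorname{spread}(g)>L^7\sigma(g)$. Call a nonconstant linear function *$\delta$-thin* if $\sigma(g)^2\le\delta\operatorname{Var}g$. Since $\operatorname{Var}g\le\sigma(g)^2+\operatorname{spread}(g)^2$, every $L^{-15}$-thin function is good.

**Lemma 1.** *For a fixed candidate $g$, the following hold with probability at least $1-e^{-cL^2}$. If $g$ is good, it is accepted. If $g$ is accepted, each component has all but $e^{-cL^2}$ of its mass on one side of the cut, and each side receives a component.*

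*Proof.* A constant is neither good nor accepted, so let $g$ be nonconstant. With the stated probability, each component contributes at least $wn/2$ observations. By (F1), every observed value is also within $L^2\sigma(g)$ of its component mean. If $g$ is good, then $\omega\ge(L^7-2L^2)\sigma(g)\ge2L^6\sigma(g)$, so $g$ is accepted.

By (F2), any $k$ intervals of length $c\operatorname{sd}_jg$ carry at most half the mass of component $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $Ce^{-cn}$, no such intervals cover all its observations. Acceptance therefore implies $\sigma(g)\le C\omega/L^4$. It also implies that the largest gap is at least $\omega/k$. So every component mean is at distance at least $\omega/(2k)-L^2\sigma(g)>L^2\sigma(g)$ from the cut, and means occur on both sides. Now apply (F1). ∎

**Lemma 2.** *Let $Z$ be an $m_1\times m_2$ random matrix with $m_1m_2\le r^C$. Suppose that, within each component, its entries are polynomials of bounded degree in the observation. Suppose also that $\mathbb E\langle Z,B\rangle^2\le K\|B\|_F^2$ for all $B$, and that $m_1\le n$. Then, with high probability,*
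$$
\|\widehat{\mathbb E}Z-\mathbb EZ\|\lesssim\sqrt{K(m_1+m_2)/n},\qquad
\sup_{\|B\|_F=1}\widehat{\mathbb E}\langle Z,B\rangle^2\lesssim K(1+m_1m_2/n).
$$

*Proof.* The hypothesis gives $\|\mathbb EZZ^T\|\le Km_2$, $\|\mathbb EZ^TZ\|\le Km_1$ and $\mathbb E\|Z\|_F^2\le Km_1m_2$. Minkowski's inequality and (F1), with $t=2\log n$, give $\mathbb E\max_{i\le n}\|Z_i\|_F^2\lesssim Km_1m_2$.

For the first bound, apply (F5) to $Z_i-\mathbb EZ$. For the second, apply it to the $m_1m_2\times n$ matrices $\pm(\operatorname{vec}Z_i)e_i^T$, with independent random signs. Their two variance terms are at most $nK$ and $Km_1m_2$. Markov's inequality completes both proofs. ∎

The next lemma will turn correlation with a thin direction into a thin direction.

**Lemma 3.** *There is an integer $q$, depending only on $k$, with the following property. Let $(\xi,\zeta)$ be a mixture of at most $k$ possibly degenerate bivariate normal laws, with weights at least $w$ and with means and covariances bounded by a fixed constant. If*
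$$\max_j\operatorname{Var}_j(\xi+\zeta)\le\eta\qquad\text{and}\qquad\max_{0\le i\le q}|\mathbb E\zeta\xi^i|\le\eta,$$
*then $\max_j\operatorname{Var}_j\xi\le C\eta^c$.*

*Proof.* It suffices to treat a fixed number of components. The moments $\mathbb E\zeta\xi^i$, $i\ge0$, are polynomials in the parameters. By Hilbert's basis theorem, there is a $q$ such that those with $i\le q$ generate an ideal containing all of them.

Suppose first that $\eta=0$. Then all these moments vanish. The entire function $t\mapsto\mathbb E\zeta e^{t\xi}$ is thus zero, and uniqueness of Fourier transforms gives $\mathbb E(\zeta\mid\xi)=0$. The variable $\xi+\zeta$ takes at most $k$ values, so $\xi=\mathbb E(\xi+\zeta\mid\xi)$ is bounded. A bounded normal mixture has all component variances zero.

For general $\eta$ we use the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^c$. Apply it on the parameter set, with $f_1$ the larger of the two displayed maxima and $f_2=\max_j\operatorname{Var}_j\xi$. ∎

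**Theorem 2.** *There is a constant $C_*$, depending only on $k,p,w,d_1,d_2$, such that the following hold for every mixture in $\Psi_r(L^{C_*})$.*

*(a) The polynomial-time algorithm of Section 3 uses at most $r^\kappa L^{C_*}$ observations. With high probability, its tree has exactly $k'$ leaves and error at most $e^{-cL^2}$.*

*(b) Without a limit on running time, $rL^{C_*}$ observations suffice for the same conclusion.*

*Proof.* The main claim is that, if $k'\ge2$ and $\Delta\ge L^{a_3}$, Steps I–VI list a good candidate with high probability.

This claim implies (a). There are polylogarithmically many candidates, so Lemma 1 applies to all of them. A node with several components is split correctly, and a node with one component is not split. A fresh observation is misrouted with probability at most $ke^{-cL^2}$. The observations reaching a node can therefore be coupled, with high probability, to an independent sample from its sub-mixture, which belongs to the same class. There are fewer than $2k$ nodes, and each needs $O(Jn)$ observations.

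We prove the claim step by step, conditioning on earlier batches.

*Step I.* Put $\Omega=(U_1)_{11}V_1$. In every component, $\Omega^{-1/2}y_i$ has covariance between $cI$ and $CI$. Let $\Gamma'$ be any of the matrices compared in Step I. Condition on the labels and on all the points except one $y_{i_l}$, $l\ge1$. The distance from row $l$ of $\Gamma'\Omega^{-1/2}$ to the span of the other rows is then below $1/L$ with probability $O(1/L)$. So, with high probability, every $\Gamma'\Omega^{-1/2}$ has least singular value at least $1/(L\sqrt p)$.

Some $p+1$ of the points share a label, and for them $|\det(\Gamma'\Omega^{-1/2})|\le L$ with high probability. Hence $\Gamma\Omega^{-1/2}$ has condition number $\lesssim1$. So does the new column covariance $\Gamma^{-T}V_1\Gamma^{-1}$. After the transformation, there are thus a multiple $U$ of $U_1$ and a number $K_0\lesssim1$ with
$$K_0^{-1}I_p\otimes U\preceq\Sigma_j\preceq I_p\otimes U\qquad\text{for all }j.\tag{3}$$

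*Step II.* Let $R=\sum_{l=1}^p\operatorname{Cov}(Ye_l)$ and
$$\lambda=\min_{B\ne0}\operatorname{Var}\langle B,Y\rangle/\operatorname{tr}(B^TRB).$$
By (F4), $\widehat S$ and $\widehat R$ are within a factor 2 of their population versions as quadratic forms. By (3),
$$\operatorname{tr}(\widehat B^TU\widehat B)\le K_0\operatorname{Var}\langle\widehat B,Y\rangle\le4K_0\lambda\operatorname{tr}(\widehat B^TR\widehat B).$$
So some nonzero column $u$ of $\widehat B$ and some $l$ satisfy $u^TUu\le4pK_0\lambda\operatorname{Var}(u^TYe_l)$. Also $\operatorname{Var}_j(u^TYe_l)\le u^TUu$. This candidate is therefore good if $\lambda\le\lambda_0=L^{-15}/(4pK_0)$.

Suppose that $\lambda>\lambda_0$. By (1) and (3), some column $v$ of $M_1-M_2$ has $v^TU^{-1}v\ge\Delta^2/(pK_0)$. For $u=U^{-1}v$, the variance between components gives
$$u^TRu\ge\frac w2(u^Tv)^2\ge\frac{w\Delta^2}{2pK_0}\,u^TUu .$$
For every nonzero $x\in\mathbb R^p$,
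$$\operatorname{Var}(u^TYx)\ge\lambda_0\|x\|^2u^TRu,\qquad\operatorname{Var}_j(u^TYx)\le\|x\|^2u^TUu .$$
All the functions $u^TYx$ are thus $\delta$-thin, with $\delta\lesssim\Delta^{-2}$. This is where separability is used: one separating row direction yields a $p$-dimensional space of thin functions.

If $k\le p$, some $x\neq0$ makes $u^TM_jx$ the same for all $j$, which contradicts $\delta<1$. This proves the claim for $\tau=1$.

From now on $\tau\ge2$, so $n\ge r^{3/2}L^{a_3}$. Write the components of $X$ as $N(\mu_j,I+A_j)$. By (F4) and $\pi_j\ge w$,
$$\|\mathbb EX\|+\|\mathbb EXX^T-I\|\le C\sqrt{d/n},\qquad\|\mu_j\|+\|A_j\|\le C.\tag{4}$$
For $a_3$ large, there is a $p$-dimensional subspace $\Theta\subseteq\mathbb R^d$ with
$$\operatorname{Var}_j(\theta\cdot X)\le\eta\qquad\text{for all $j$ and all unit }\theta\in\Theta.\tag{5}$$

*Step III.* Put $\alpha(W)=\max_j\|A_jP_W\|_F$ and $\beta=1+\sqrt{d\dim W/n}$. For any $W$ chosen independently of the batch, we show that, with high probability,
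$$g_W\text{ is good}\qquad\text{or}\qquad\alpha(W)\lesssim\beta .\tag{6}$$
Let $\nu_j=\mathbb E_jZ=(A_j+\mu_j\mu_j^T)P_W$. By (F3) and (4), $\operatorname{Var}_j\langle Z,B\rangle\le C\|B\|_F^2$. Apply Lemma 2 to $Z-\nu_z$. Uniformly over $\|B\|_F=1$,
$$\Big|\big(\widehat{\mathbb E}\langle Z,B\rangle^2\big)^{1/2}-\Big(\sum_j\widehat\pi_j\langle\nu_j,B\rangle^2\Big)^{1/2}\Big|\lesssim\beta,$$
where the sample proportions satisfy $\widehat\pi_j\ge w/2$. Since $g_W$ maximizes the first term,
$$\max_j\|\nu_j\|_F\lesssim\max_j|\mathbb E_jg_W|+\beta .$$
By (4), $|\mathbb Eg_W|\le C\beta$, so $\max_j|\mathbb E_jg_W|\le\operatorname{spread}(g_W)+C\beta$. If $g_W$ is not good, its spread is at most $CL^7$. This proves (6).

We apply (6) to $\mathbb R^d$ and to the final subspace $W_*$ of Step V, whose dimension is polylogarithmic. Unless a good candidate is listed,
$$\alpha:=\alpha(\mathbb R^d)\lesssim1+d/\sqrt n,\qquad\alpha(W_*)\lesssim1 .\tag{7}$$
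We assume (7) from now on. Its second bound enters only deterministic deductions below, so the dependence of $W_*$ on the data causes no difficulty. Its first bound gives
$$(1+\alpha)\sqrt{d/n}\lesssim L^{-a_3},\qquad\text{and}\qquad\alpha\lesssim1\ \text{ if }\tau\ge3.\tag{8}$$

*Step IV.* We show that the subspace $W$ produced in this step satisfies
$$\|P_W\theta\|\ge c\qquad\text{for some unit }\theta\in\Theta.\tag{9}$$

The tensor $T_s=\mathbb EH_s(X)$ is the derivative of order $s$ at zero of
$$\sum_j\pi_j\exp(\mu_j\cdot y+y^TA_jy/2).\tag{10}$$
It is therefore a bounded linear combination of tensor products of copies of $\mu_j$ and $A_j$, with indices permuted. For $3\le s\le\tau+1$, either $s=3$ and each product has at most one factor $A_j$, or $\alpha\lesssim1$. In both cases the unfolded tensor $T=T_s$ satisfies
$$\|T\|_F\lesssim1+\alpha,\qquad\|T^Tx\|\lesssim\max_j\|A_jx\|\quad\text{if }x\perp\mu_1,\dots,\mu_{k'}.\tag{11}$$
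By (4), also $|\langle T_s,x_1\otimes\dots\otimes x_s\rangle|\le C$ for unit vectors $x_i$.

Next, there are an order $3\le s\le\tau+1$ and a unit $\theta\in\Theta$ with
$$|\langle T_s,\theta^{\otimes s}\rangle|\ge c.\tag{12}$$
Otherwise all these quantities would tend to zero along a sequence of mixtures with $r\to\infty$. By (4) and (5), a subsequence of the projections of $X$ onto $\Theta\cong\mathbb R^p$ would converge, with all moments, to a law on at most $k$ points with weights at least $w$. Its Hermite moments of orders 1 and 2 would vanish by (4), and those of orders $3,\dots,\tau+1$ by assumption. It would be a formula of degree $\tau+1$, contrary to the definition of $\tau$. Fix $s$ and $\theta$ as in (12), and write $T=T_s$.

We turn to the sampling error. Let $H^{(j)}_t$ be the tensors generated by $\exp\{y\cdot x-y^T(I+A_j)y/2\}$. In component $j$, write $X=\mu_j+(I+A_j)^{1/2}X_0$ with $X_0$ standard normal. Then $H_t^{(j)}(X)$ is a bounded linear combination of the symmetrized tensors $\mu_j^{\otimes(t-i)}\otimes\{(I+A_j)^{1/2}\}^{\otimes i}H_i(X_0)$. Since $\mathbb E\langle H_i(X_0),B\rangle^2\le i!\|B\|_F^2$, we obtain
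$$\mathbb E_j\langle H_t^{(j)}(X),B\rangle^2\le C\|B\|_F^2 .$$
Comparing generating functions shows that $H_s$ is a fixed linear combination of the symmetrized tensors $A_j^{\otimes i}\otimes H^{(j)}_{s-2i}$. In particular, $H_3(X)=H_3^{(z)}(X)+3\operatorname{Sym}(A_z\otimes X)$.

We can thus write $H_s(X)=Z+Z'$, where $Z$ satisfies Lemma 2 with $K\lesssim1$ and $\mathbb E\|Z'\|_F^2\le C\alpha^2d$. For $s=3$, use the preceding identity. For $s\ge4$, take $Z'=0$ and use (8).

Accordingly $\widehat T_i=T+E_i+E_i'$, where $E_i$ and $E_i'$ are the centered averages of $Z$ and $Z'$. With high probability,
$$\|E_i\|\lesssim\sqrt{d^{s-1}/n},\qquad\|E_i'\|_F\lesssim\alpha\sqrt{d/n}\lesssim L^{-a_3}.$$
Let $Q$ be a $d\times d^{s-1}$ matrix independent of batch $i$. The $d\times d$ matrix $ZQ^T$ satisfies Lemma 2 with constant $K\|Q\|^2$, so $\|E_iQ^T\|\lesssim\|Q\|\sqrt{d/n}$. We use this for both terms on the right of
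$$\widehat T_1\widehat T_2^T-(T+E_1')(T+E_2')^T=E_1\widehat T_2^T+(T+E_1')E_2^T .$$
By (8), (11) and $s\le2\kappa$, this difference has norm
$$\lesssim(1+\alpha)\sqrt{d/n}+d^{s/2}/n\lesssim L^{-a_3}.$$
For $a_3$ large it follows that, uniformly over unit vectors $x$,
$$\tfrac12\|T^Tx\|^2-o(1)\le x^TG_sx\le2\|T^Tx\|^2+o(1).\tag{13}$$

Let $N\subseteq W_*$ be the span of the $b$ selected eigenvectors of $G_s$. The vectors in $N$ orthogonal to every $\mu_j$ form a space of dimension at least $b-k$. Averaging over an orthonormal basis of that space gives a unit vector $x$ in it with
$$\sum_j\|A_jx\|^2\le k\,\alpha(W_*)^2/(b-k).$$
For $a_2$ large, (7) and (11) imply $\|T^Tx\|=o(1)$. By (13), the $b$th largest eigenvalue of $G_s$ is at most $o(1)$. Using (13) again, $\|T^Tx\|=o(1)$ for every unit $x\perp N$. Splitting the first argument in (12) along $N$ and $N^\perp$ now gives $c\le C\|P_N\theta\|+o(1)$. This proves (9).

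*Step V.* We show that $W_*$ contains a unit vector $v$ with
$$\max_j\operatorname{Var}_j(v\cdot X)\le\varepsilon:=C\eta^c.\tag{14}$$

Consider one repetition, with current subspace $W$. Let $F$ be the population version of $\widehat F$, and let $N\perp W$ be the space that is added. By (4),
$$\mathbb E\|\widehat F-F\|_F^2\le Cd(\dim W)^q/n\le r^{-1/3}.$$
So, with high probability, $\|\widehat F-F\|\le r^{-1/12}$ in all $J$ repetitions.

The blocks of $F$ are the tensors $\{(I-P_W)\otimes P_W^{\otimes i}\}T_{i+1}$. When they are expanded by (10), every factor $A_j$ has at least one index restricted to $W$. Hence $\|F\|_F\le C\{1+\alpha(W_*)\}^q\lesssim1$. For $a_2$ large,
$$\|(I-P_N)F\|\le\|F\|_F/\sqrt b+2r^{-1/12}=o(\eta).\tag{15}$$

Put $\xi=(P_W\theta)\cdot X$, $\zeta=\theta\cdot X-\xi$ and $y_i=\mathbb E\{\xi^i(I-P_W)X\}$, for $0\le i\le q$. Then $\theta\cdot y_i=\mathbb E\zeta\xi^i$, and $\|y_i\|\le C$ by (4) and Cauchy–Schwarz. The power $\xi^i$ is a bounded linear combination of the functions $\langle H_t(X),(P_W\theta)^{\otimes t}\rangle$, $t\le i$. So $y_i$ is the image under $F$ of a vector of bounded norm, and (15) gives $\|(I-P_N)y_i\|=o(\eta)$.

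Suppose that $|\mathbb E\zeta\xi^i|>\eta$ for some $i\le q$. Then $|\theta\cdot P_Ny_i|\ge\eta/2$, so this repetition increases $\|P_W\theta\|^2$ by at least $c\eta^2$. This cannot happen in all $J\ge L/\eta^2$ repetitions. Together with (5), it follows that the hypotheses of Lemma 3 hold in some repetition. In that repetition, (9) shows that $v=P_W\theta/\|P_W\theta\|$ satisfies (14).

*Step VI.* The polynomials of degree at most $k$ on $W_*$ form a space of polylogarithmic dimension. In a basis that is orthonormal for the mixture, each entry of the sample Gram matrix has variance at most $C/n$, by (F1). So, with high probability,
$$\tfrac12\mathbb Ef^2\le\widehat{\mathbb E}f^2\le2\mathbb Ef^2\qquad\text{for all such }f.\tag{16}$$

The polynomial $f_0(x)=\prod_{j\le k'}v\cdot(x-\mu_j)$ has $\mathbb Ef_0^2\le C\varepsilon$, by (4) and (14). Its derivative of order $k'$ along $v$ equals $k'!$. Hence one of $f_0,\partial_vf_0,\dots,\partial_v^{k'-1}f_0$ satisfies $\mathbb E\|\nabla f\|^2\ge c\varepsilon^{-1/k}\mathbb Ef^2$.

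Now let $f$ be the maximizer in Step VI, and put $G=\widehat{\mathbb E}\nabla f\nabla f^T$. By (16),
$$\operatorname{tr}G\ge c\varepsilon^{-1/k}\mathbb Ef^2 .$$
On the other hand, (16), the constraints (1), and (F3) give
$$\operatorname{tr}\{(I+A_1)G\}\le\frac2{d_1d_2}\sum_j\pi_j\mathbb E_j\|(I+A_j)^{1/2}\nabla f\|^2\le C\,\mathbb Ef^2 .$$
So one of the listed eigenvectors $v'$ has $\operatorname{Var}_1(v'\cdot X)\le C\varepsilon^{1/k}$. By (1) and (4), the function $v'\cdot X$ is $C\varepsilon^{1/k}$-thin.

Choose $a_1$ so that $C\varepsilon^{1/k}\le L^{-15}$, and then $a_2$ and $a_3$ as required above. The candidate $v'\cdot X$ is then good. This proves the claim and part (a).

For (b), take $n=\lceil rL\rceil$ and replace Steps I–VI by a search over all partitions of a batch into at most $k$ groups. Choose the partition and the linear function $g$ that minimize the ratio of within-group to total sample variance. The true partition, with the direction $\Sigma_1^{-1}\operatorname{vec}(M_1-M_2)$, has ratio at most $C/\Delta^2$ with high probability.

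By (F4) and Markov's inequality, half of the observations from each component then have $g$ within $C\operatorname{sd}(g)/\Delta$ of one of $k$ numbers. Unions of $k$ slabs have VC dimension $O(d)$, and $d=o(n)$. So this region has mass at least $1/4$ in each component, which forces $\sigma(g)\le C\operatorname{sd}(g)/\Delta$. Thus $g$ is good, and the recursion proceeds as before. ∎

**Remark 3.** Theorem 1 concerns two restricted classes of algorithms. It does not exclude all polynomial-time methods, and lattice methods are known to evade such bounds in some noiseless problems (Zadik et al., 2022). The algorithm of Theorem 2 works directly with observations, and we do not claim that it can be simulated by $\mathrm{VSTAT}(n)$ with the same $n$. The exponent $C_*$ depends on Lemma 3 and is not explicit.

## 5. Values of the Exponent

**Proposition 1.** *(a) The exponent $\kappa$ equals $1$ for $k\le p$, equals $3/2$ for $p<k<2p$, and equals $2$ for $2p\le k<(p+1)(p+2)/2$.*

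*(b) If $p=2$ and $w\le1/12$, then $\kappa=5/2$ for $k=6$ and $\kappa=3$ for $7\le k\le9$.*

*(c) Always $\kappa\le(p!\,k)^{1/p}$. If $w$ is small enough in terms of $k$ and $p$, then $\kappa\ge\lfloor k^{1/p}\rfloor$.*

*Proof.* Section 2 shows that degree $2l$ requires $\binom{p+l}l$ nodes. For odd degrees we use two cases of the bound of Möller (1979), whose proof is short.

Take a formula of degree $2l+1$ with $m$ nodes, and a vector $v$ orthogonal to no nonzero node. Consider the bilinear form $\sum_j\pi_j(v\cdot x_j)f(x_j)g(x_j)$. It is nondegenerate on functions on the nonzero nodes. It vanishes identically on the polynomials of degree at most $l$ with the parity of $l$, and these restrict injectively to the nodes. A nondegenerate form vanishes on subspaces of at most half the dimension. For $l=1$ this gives $m\ge2p$. For $l=p=2$, allowing a node at the origin, it gives $4\le(m+1)/2$, so $m\ge7$.

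The regular simplex, and the $2p$ equally weighted points $\pm\sqrt p\,e_i$, attain degrees 2 and 3. This proves (a).

For (b), put mass $1/2$ at the origin and spread the rest equally over a regular pentagon or hexagon of radius 2. Both measures have $\mathbb E\|x\|^2=2$ and $\mathbb E\|x\|^4=8$. They annihilate the nonconstant angular harmonics up to orders 4 and 5, respectively, and so have those degrees. Degree 5 requires 7 nodes and degree 6 requires 10.

For (c), let $l=\lfloor\tau/2\rfloor+1\ge\kappa$. Then $k\ge\binom{p+l-1}{p}\ge l^p/p!$. Conversely, the product of $p$ Gauss–Hermite rules with $m$ nodes each has $m^p$ nodes and degree $2m-1$. ∎

Table 1 lists some values. The last row has the number of electrodes in the motivating experiment.

**Table 1.** Numbers of clusters $k$ with a given exponent, for $w\le\min(1/k,1/12)$. A dash marks a case not covered by Proposition 1(a) or (b).

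| | $\kappa=1$ | $\kappa=3/2$ | $\kappa=2$ | $\kappa=5/2$ |
|---|---|---|---|---|
| $p=2$ | 2 | 3 | 4, 5 | 6 |
| $p=3$ | 2, 3 | 4, 5 | 6 to 9 | – |
| $p=12$ | 2 to 12 | 13 to 23 | 24 to 90 | – |

## 6. Concluding remarks

We have studied the constrained matrix normal mixture for tall matrices with well-separated means. Three conclusions follow in this setting. (1) A nearly linear sample size suffices in polynomial time when there are no more clusters than columns. (2) With one more cluster, efficient statistical query algorithms need polynomially more data than exhaustive search. (3) For every fixed $k$, $p$ and $w$, the lower bound and the spectral algorithm meet at an exponent given by Gaussian cubature, which may be a half-integer.

Several questions remain open. We have not treated $p$ growing with $r$, or entrywise sparse means, for which the exponent may be smaller. The algorithm needs polylogarithmic separation, and we do not know whether a large constant suffices for small constant error.
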